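# The Approximation Threshold of Hiding Item Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the attribute hiding problem of Guo and Deligkas. An item sold in a second-price auction has $k$ attributes and $m$ possible instantiations, and the auctioneer decides deterministically which attributes to withhold for each instantiation. For attributes with arbitrarily many values, we determine how well the optimal revenue can be approximated, up to the constant in the exponent. The best polynomial-time ratio for fixed $k$ is $2^{\Theta(k)}$, unless P = NP. The best ratio in terms of $m$ is $2^{\Theta(\sqrt{\log m})}$, unless NP has randomized quasi-polynomial-time algorithms. Both orders are attained by the best tree-structured scheme, and even by revealing a random set of attributes chosen without looking at the valuations. The lower bounds come from a new product construction that amplifies a gap exponentially with only linearly many attributes. We also prove, unconditionally, that $2^{\Theta(\sqrt{\log m})}$ is the worst-case loss from using tree-structured schemes and the worst-case gain from hiding attributes at random.

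## 1 Introduction

A publisher that sells an Ad impression usually knows more about the visitor than the advertisers do. Passing on all of this knowledge can be costly. If each kind of visitor interests only one advertiser, then a second-price auction with full disclosure earns nothing. The publisher can restore competition by pooling several kinds of visitors and announcing only the pool.

When any pool is allowed and the valuations are known, this problem is well understood. [Ghosh *et al.*, 2007] proved that the best partition into pools is NP-hard to find, and that half of its revenue can be obtained efficiently. [Emek *et al.*, 2012] and [Miltersen and Sheffet, 2012] proved that the best randomized signaling scheme can be found by linear programming.

[Guo and Deligkas, 2013] pointed out that impressions are described by attributes, and that this limits the pools a publisher can sensibly announce. Suppose that the attributes are city, device, and hour. The message (Paris, ?, 9pm) withholds the device and is easy to bid on. A pool consisting of Parisian phone users at night and Roman laptop users at noon has no such description. Guo and Deligkas called pools of the first kind *natural bundles*. They proved that the best partition into natural bundles is NP-hard to find. They also gave a dynamic program for the best *tree-structured* partition, which was close to optimal in their experiments. They asked whether a constant fraction of the optimal revenue can be guaranteed.

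In this paper, we determine what fraction can be guaranteed. Let $k$ be the number of attributes and $m$ the number of instantiations, with no restriction on the number of values per attribute.

- There is a constant $c>0$ such that, for every large fixed $k$, approximation within $2^{ck}$ is NP-hard. Polynomial-time approximation within $2^{c\sqrt{\log m}}$ is impossible unless NP has randomized quasi-polynomial-time algorithms (Theorem 1).
- The best tree-structured scheme is within a factor $\min\{2^k,\,k2^{\sqrt{2\log m}}\}$ of the optimum. So is, in expectation, a lottery over sets of revealed attributes that ignores the valuations (Theorem 2).
- Without any complexity assumption, the worst-case loss from using tree-structured schemes is $2^{\Theta(\sqrt{\log m})}$. So is the worst-case gain from hiding attributes at random (Theorems 3 and 4).

Requiring natural bundles thus moves the approximation ratio from at most $2$ to a quantity that exceeds every power of $\log m$. In the worst case, no efficient algorithm improves on blind disclosure by more than a constant factor in the exponent. Lower bounds of this size need attributes with many values: if each attribute has at most $C$ values, then Theorem 2 gives ratio $kC$.

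The main work is in Theorem 1. It is easy to represent a bounded-degree graph by natural bundles on a constant number of attributes, so that disjoint bundles correspond to independent sets. We then need to amplify a constant gap $t$ times using only $O(t)$ attributes. Concatenating $t$ representations gives the strong power of the graph. Its independence number is governed by the Shannon capacity [Shannon, 1956], so the gap need not survive. The lexicographic power preserves the gap. However, the usual way of representing it takes a copy of the inner coordinates for each color class of the outer graph (compare [Chalermsook *et al.*, 2013]), and the number of attributes becomes exponential in $t$. We instead give each of the $t$ factors a *constant* number of copies, and choose among them by hashing the earlier factors. Collisions then occur all the time. We prove that they are nevertheless of little use to a packing.

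Our construction draws on several earlier ideas. Randomized graph products, of a different kind, were used for gap amplification by [Berman and Schnitger, 1992]. Our closure operation is modeled on the cylinder intersections of multiparty communication complexity [Chandra *et al.*, 1983; Babai *et al.*, 1992], and Lemma 2 adapts the standard argument that a random function has small discrepancy on them. On the auction side, [Dughmi *et al.*, 2014] studied other constraints on signals. They obtained constant-factor approximations for known valuations, including one for revenue when the number of signals is limited. Their constraints do not force the pools to be natural bundles. Like them, we bound revenue by the welfare of all bidders but one.

## 2 Model Description

We use the model of [Guo and Deligkas, 2013]. Attribute $i$ has $C_i\ge2$ values, for $1\le i\le k$. An *instantiation* assigns a value to each attribute. The set $\Omega$ of instantiations has size $m=\prod_iC_i$. Logarithms are in base $2$, and $[j]=\{1,\ldots,j\}$.

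**Definition 1.** A *natural bundle* is a vector whose $i$-th entry is either a value of attribute $i$ (*revealed*) or the symbol $?$ (*hidden*). It stands for the set of instantiations that match its revealed entries. Its *pattern* is its set of hidden attributes. A *unit* bundle hides nothing.

There are at most $m^2$ natural bundles. Two of them are disjoint exactly when some attribute is revealed in both, with different values.

There are $n\ge2$ bidders. Bidder $i$ has a known valuation $v_i(\omega)\ge0$ for instantiation $\omega$, already multiplied by the probability of $\omega$. For a bundle $b$, let $v_i(b)=\sum_{\omega\in b}v_i(\omega)$. Selling $b$ earns $2(b)$, the second largest of $v_1(b),\ldots,v_n(b)$.

**Definition 2.** An *attribute hiding scheme* is a partition $O$ of $\Omega$ into natural bundles. Its revenue is $\mathrm{rev}(O)=\sum_{b\in O}2(b)$. It is *tree-structured* if it can be obtained from $\{(?,\ldots,?)\}$ by repeatedly picking a bundle and splitting it on one of its hidden attributes.

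Any family of disjoint natural bundles can be completed to a scheme by adding unit bundles. Let OPT be the largest revenue of a scheme, and TREE the largest revenue of a tree-structured scheme. We also use the relaxation

$$\mathrm{FRAC}=\max\Big\{\sum_b z_b\,2(b)\ :\ z\ge0,\ \ \sum_{b\ni\omega}z_b=1\text{ for all }\omega\in\Omega\Big\},$$

where $b$ ranges over natural bundles. Clearly $\mathrm{TREE}\le\mathrm{OPT}\le\mathrm{FRAC}$.

An algorithm has *ratio* $\rho$ if it always outputs a scheme with revenue at least $\mathrm{OPT}/\rho$. Its input is the table of valuations. In our hard instances, $n\le m$ and all valuations are $0$ or $1$, so the input size is polynomial in $m$.

## 3 Hardness Result

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold when the number of values per attribute is unrestricted.*

*(a) For every sufficiently large fixed $k$, it is NP-hard to achieve ratio $2^{ck}$ on instances with $k$ attributes.*

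*(b) No polynomial-time algorithm has ratio $2^{c\sqrt{\log m}}$, unless every problem in NP has a bounded-error randomized algorithm with running time $s^{O(\log s)}$ on inputs of length $s$.*

*Both statements hold even if all valuations are $0$ or $1$ and each instantiation is valued by at most one bidder.*

We use one consequence of the PCP theorem [Feige, 1998]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $0<\epsilon<1$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\epsilon$ fraction of the clauses can be satisfied.

Given such a formula, create a vertex for each occurrence of a literal. Join occurrences in the same clause, and join complementary occurrences. The resulting graph $G=(V,E)$ has maximum degree at most $6$. Its independence number $\alpha(G)$ is the largest number of simultaneously satisfiable clauses. With $N=|V|$ and $a=\alpha(G)/N$, it is therefore NP-hard to distinguish

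$$a=\tfrac13\qquad\text{from}\qquad a\le\tfrac{1-\epsilon}{3}.\tag{1}$$

We first turn $G$ into a family of natural bundles, and then bound how many of them can be disjoint. The bidders are constructed last.

### 3.1 The Bundles

The construction applies to any graph $G$ of maximum degree at most $6$. It has integer parameters $t\ge1$ and $B\ge2$. Put

$$\eta=\frac{1}{tB^t},\qquad M=\frac{tB^{t+3}}{\eta^2}=t^3B^{3t+3}.$$

A *letter* is an element $x=(u,\sigma)$ of $X=V\times[M]$. We call $u$ its *vertex* and $\sigma$ its *tag*.

**Lemma 1.** *Let $D=703$. We can efficiently construct distinct natural bundles $R(x)$, for $x\in X$, on $D$ attributes with $5NM$ values each, using at most $37$ patterns, with the following property. For $x\ne x'$, the bundles $R(x)$ and $R(x')$ intersect if and only if the vertices of $x$ and $x'$ are adjacent.*

*Proof.* Greedily color $V$ with $37$ colors so that vertices at distance $1$ or $2$ get different colors. Create an attribute for each set of one or two colors. There are $703$ such sets. Values are taken from the disjoint union of $X$, $E$, and $V$, which has at most $5NM$ elements.

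Let $x=(u,\sigma)$, where $u$ has color $\kappa$. On attribute $\{\kappa\}$, the bundle $R(x)$ has value $x$. On attribute $\{\kappa,\kappa'\}$ with $\kappa'\ne\kappa$, its value is the edge from $u$ to its unique neighbor of color $\kappa'$, or $u$ itself if there is no such neighbor. All other attributes are hidden.

Distinct letters of the same color have nonadjacent vertices, and their bundles differ on $\{\kappa\}$. For letters of different colors $\kappa$ and $\kappa'$, the only attribute revealed in both bundles is $\{\kappa,\kappa'\}$. The two values agree exactly when the vertices are adjacent. ∎

The full construction has $t$ *levels*. Each level has $B$ *blocks*, and each block is a copy of the $D$ attributes above. This makes $DBt$ attributes in total.

Fix functions $h_i:[M]^{i-1}\to[B]$ for $2\le i\le t$, and let $h_1$ be the constant $1$. A *word* is a sequence $w=w_1\cdots w_j\in X^j$, where $1\le j\le t$. We write $h_i(w)$ for the value of $h_i$ on the first $i-1$ tags of $w$. We use the same notation for sequences of tags.

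For $w\in X^j$, define the natural bundle $Q(w)$ as follows. For each $i\le j$, block $h_i(w)$ of level $i$ holds $R(w_i)$. Every other block is completely hidden. Distinct words give distinct bundles.

For words $w,w'\in X^j$, we say that level $i\le j$ *separates* them if

$$h_i(w)=h_i(w')\quad\text{and}\quad R(w_i)\cap R(w'_i)=\emptyset.$$

Thus $Q(w)$ and $Q(w')$ are disjoint exactly when some level separates $w$ and $w'$. A *packing* is a set of words of the same length whose bundles are pairwise disjoint. Let $p_j$ be the largest size of a packing in $X^j$, divided by $|X|^j$.

We need the functions $h_i$ to look random on a particular class of sets.

**Definition 3.** Let $\ell\in[j]$. Two tag sequences in $[M]^j$ are *$\ell$-equivalent* if they agree outside position $\ell$ and give the same values of $h_1,\ldots,h_j$. A subset of $[M]^j$ is *simple* if it has the form $S_1\cap\cdots\cap S_j$, where each $S_\ell$ is a union of $\ell$-equivalence classes.

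The functions $h_1,\ldots,h_t$ are *balanced* if, for every $1\le j<t$, every union $T$ of $B$ simple subsets of $[M]^j$, and every $\beta\in[B]$,

$$|T\cap h_{j+1}^{-1}(\beta)|\le\frac{|T|+\eta M^j}{B}.\tag{2}$$

This definition does not involve $G$.

**Lemma 2.** *If all values of $h_2,\ldots,h_t$ are chosen independently and uniformly, then the functions are balanced with probability at least $9/10$.*

*Proof.* Fix $j<t$ and condition on $h_1,\ldots,h_j$. This determines the simple subsets of $[M]^j$. Put $Z=tB^{t+1}M^{j-1}$. Each of the $j$ equivalence relations has at most $B^jM^{j-1}$ classes. So the number of choices for $T$ is at most $2^{jB^{j+1}M^{j-1}}\le2^Z$.

For fixed $T$ and $\beta$, the left side of (2) is a sum of $|T|\le M^j$ independent indicators with mean $1/B$. By Hoeffding's inequality, (2) fails with probability at most

$$\exp(-2\eta^2M^j/B^2)=e^{-2Z}.$$

We have $Z\ge2tB$. A union bound over $T$, $\beta$, and $j$ gives failure probability at most $tB\,e^{-2tB}\le2e^{-4}<1/10$. ∎

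### 3.2 The Largest Packing

**Proposition 1.** *For every choice of the functions $h_i$, we have $p_t\ge a^t$. If they are balanced, then*

$$p_t\le2\,(a+1/B)^t.$$

The proof relies on a way of enlarging packings. Call two words in $X^j$ $\ell$-equivalent if they have the same sequence of vertices and $\ell$-equivalent sequences of tags. The *closure* of $A\subseteq X^j$ is

$$\overline A=\{w\in X^j:\text{for every }\ell\in[j],\text{ some word of }A\text{ is }\ell\text{-equivalent to }w\}.$$

We have $A\subseteq\overline A$, and closure preserves inclusion. For each fixed sequence of vertices, the tag sequences that occur with it in $\overline A$ form a simple set.

**Lemma 3.** *The closure of a packing is a packing.*

*Proof.* Let $A$ be a packing, and let $w\ne w'$ belong to $\overline A$. Let $\ell$ be the first position where they differ. Then $h_\ell(w)=h_\ell(w')$. If the vertices of $w_\ell$ and $w'_\ell$ are equal or nonadjacent, then level $\ell$ separates $w$ and $w'$ by Lemma 1.

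Suppose that these vertices are adjacent. Choose $y,y'\in A$ that are $\ell$-equivalent to $w,w'$, respectively. The words $y$ and $y'$ have the same letters before position $\ell$, and adjacent vertices at position $\ell$. So they are distinct, and no level up to $\ell$ separates them. Since $A$ is a packing, some level $i>\ell$ does. At this level, $y$ has the same letter and the same block as $w$, and $y'$ has the same letter and the same block as $w'$. Hence level $i$ separates $w$ and $w'$. ∎

*Proof of Proposition 1.* Let $S$ be a maximum independent set of $G$. Two distinct words in $(S\times[M])^t$ are separated at the first level where they differ. This gives $p_t\ge a^t$.

Now assume that the functions are balanced. By Lemma 1, $p_1=a$. We will show that, for $1\le j<t$,

$$p_{j+1}\le(a+1/B)(p_j+\eta).\tag{3}$$

Let $I\subseteq X^{j+1}$ be a packing, and write $h=h_{j+1}$. For $\beta\in[B]$, $x\in X$, and $w\in X^j$, define

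$$A_{\beta,x}=\{y\in X^j: h(y)=\beta,\ yx\in I\},\qquad
\lambda_\beta(w)=\Pr_{x\in X}\big[w\in\overline{A_{\beta,x}}\big].$$

Let $\phi(\lambda)=1-(1-\lambda)^B$. Below, $w$ is uniform in $X^j$, and $x_1,\ldots,x_B$ are independent uniform letters. We use these letters in two ways.

*First, we use one letter in each block.* We claim that $\bigcup_\beta A_{\beta,x_\beta}$ is always a packing. Take distinct words $y\in A_{\beta,x_\beta}$ and $y'\in A_{\beta',x_{\beta'}}$. The words $yx_\beta$ and $y'x_{\beta'}$ belong to $I$, so some level separates them. At level $j+1$, they either use different blocks or have the same letter. The separating level is therefore at most $j$, which proves the claim.

By Lemma 3, the set $\bigcup_\beta\overline{A_{\beta,x_\beta}}$ is contained in a packing, so its density in $X^j$ is at most $p_j$. Taking expectations over the letters gives

$$p_j\ \ge\ \mathbb E_w\Big[1-\prod_\beta(1-\lambda_\beta(w))\Big]\ \ge\ \frac1B\sum_\beta\mathbb E_w\big[\phi(\lambda_\beta(w))\big].\tag{4}$$

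The second step is the AM–GM inequality, in the form $\prod_\beta q_\beta\le\frac1B\sum_\beta q_\beta^B$ for $q_\beta\ge0$.

*Second, we use all the letters in one block.* Fix $\beta$, and let $W=\bigcup_{r=1}^B\overline{A_{\beta,x_r}}$. For each sequence of vertices, the corresponding tag sequences in $W$ form a union of $B$ simple sets. Averaging (2) over the sequences of vertices gives

$$\Pr_w[w\in W,\ h(w)=\beta]\le\frac{\Pr_w[w\in W]+\eta}{B}.$$

A fixed word $w$ belongs to $W$ with probability $\phi(\lambda_\beta(w))$. We take expectations over the letters, sum over $\beta$, and apply (4). This yields

$$\mathbb E_w\big[\phi(\lambda_{h(w)}(w))\big]\le p_j+\eta.\tag{5}$$

It remains to compare (5) with the size of $I$. Let $d(w)=\Pr_x[wx\in I]$. Since every set is contained in its closure, $d(w)\le\lambda_{h(w)}(w)$. Two extensions of the same word $w$ can only be separated at level $j+1$. So the vertices of the letters $x$ with $wx\in I$ form an independent set, and $d(w)\le a$.

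For $0\le d\le1$, we have $(1-d)^B(1+Bd)\le(1-d^2)^B\le1$. This rearranges to $d\le(d+1/B)\phi(d)$. Since $\phi$ is increasing,

$$\frac{|I|}{|X|^{j+1}}=\mathbb E_w[d(w)]\le(a+1/B)\,\mathbb E_w\big[\phi(\lambda_{h(w)}(w))\big].$$

Together with (5), this proves (3).

Finally, put $\theta=a+1/B$. If $\theta\ge1$, the claimed upper bound is trivial. Otherwise, (3) gives

$$p_t\le\theta^t+t\eta=\theta^t+B^{-t}\le2\theta^t.\qquad∎$$

### 3.3 The Bidders

The auctioneer may sell any natural bundle, including those outside our family. The next lemma constructs bidders for whom this freedom is worthless. It adds new values to the attributes. We then read each bundle of the family in the enlarged space, where $?$ also covers the new values. This does not change which pairs of bundles are disjoint.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of non-unit natural bundles with $\Pi$ patterns. After adding $2\Pi$ values to every attribute, we can construct $2\Pi$ bidders with valuations in $\{0,1\}$, no two of whom value the same instantiation, such that:*

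*(i) $2(Q)\ge1$ for every $Q\in\mathcal F$;*

*(ii) every natural bundle $b$ contains at least $2(b)$ pairwise disjoint members of $\mathcal F$.*

*Consequently, OPT equals the largest number of pairwise disjoint members of $\mathcal F$.*

*Proof.* For each pattern $\pi$ and each $e\in\{0,1\}$, create a bidder $(\pi,e)$ and add a new value $\pi^e$ to every attribute. For $Q\in\mathcal F$ with pattern $\pi$, let $Q^e$ be the instantiation obtained by writing $\pi^e$ in every hidden position. Bidder $(\pi,e)$ has valuation $1$ for these instantiations and $0$ for all others. The value $\pi^e$ occurs in every instantiation that this bidder values, and in none that another bidder values.

The bundle $Q$ contains $Q^0$ and $Q^1$, which proves (i).

For (ii), suppose that $2(b)=r\ge1$. Then $b$ contains $r$ instantiations $Q_1^e,\ldots,Q_r^e$ valued by one bidder $(\pi,e)$. It also contains an instantiation $\omega$ valued by another bidder. On every attribute in $\pi$, the instantiation $Q_1^e$ has value $\pi^e$ and $\omega$ does not. So $b$ hides every attribute in $\pi$. It follows that $b$ contains the whole bundles $Q_1,\ldots,Q_r$. These are distinct and have the same pattern, so they are pairwise disjoint.

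By (i), any $r$ disjoint members of $\mathcal F$ extend to a scheme with revenue at least $r$. Conversely, applying (ii) to each bundle of a scheme $O$ gives $\mathrm{rev}(O)$ disjoint members of $\mathcal F$. ∎

*Proof of Theorem 1.* Let $B=\lceil6/\epsilon\rceil$, which is an absolute constant. Apply Lemma 4 to $\mathcal F=\{Q(w):w\in X^t\}$. This family has at most $(37B)^t$ patterns. The auction has $DBt$ attributes, each with at most $5NM+2(37B)^t$ values. Hence

$$\log m=O\big(t\,(t+\log N)\big),\tag{6}$$

and the auction can be written down in time polynomial in $m$. Its optimal revenue is $p_t(NM)^t$.

In the first case of (1), Proposition 1 gives $\mathrm{OPT}\ge(NM/3)^t$. In the second case, $a+1/B\le(1-\epsilon/2)/3$, so balanced functions give

$$\mathrm{OPT}\le2(1-\epsilon/2)^t(NM/3)^t.\tag{7}$$

Put $\delta=-\log(1-\epsilon/2)>0$. An algorithm with ratio less than $2^{\delta t-1}$ distinguishes the two cases: we test whether the revenue of its output exceeds the right side of (7).

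For (a), let $t=\lfloor k/(DB)\rfloor$. Before applying Lemma 4, add $k-DBt$ attributes that are hidden in every member of $\mathcal F$. Balanced functions exist by Lemma 2. They do not depend on $G$, so for fixed $k$ they can be built into the reduction. The reduction is then deterministic and runs in polynomial time. If $c\le\delta/(2DB)$ and $k$ is large, then $2^{ck}<2^{\delta t-1}$.

For (b), let $t=\lceil\log N\rceil$ and choose the functions at random. By (6), $\log m\le K^2t^2$ for an absolute constant $K$. If $c\le\delta/(2K)$ and $N$ is large, then $2^{c\sqrt{\log m}}<2^{\delta t-1}$. A polynomial-time algorithm with ratio $2^{c\sqrt{\log m}}$ would therefore decide (1) in time $N^{O(\log N)}$, with error probability at most $1/10$. ∎

## 4 Tree-Structured Schemes

The best tree-structured scheme can be computed in polynomial time [Guo and Deligkas, 2013]. The algorithm processes the natural bundles from small to large, and compares selling each bundle whole with each way of splitting it. In this section, we show that it matches Theorem 1 up to the constant in the exponent.

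Call a scheme *uniform* if all of its bundles reveal the same set of attributes. Uniform schemes are tree-structured. Order the attributes so that $C_1\ge\cdots\ge C_k$, and define

$$\rho=\min_{0\le j\le k}\ 2^j\Big(1+\sum_{i>j}(C_i-1)\Big).$$

**Theorem 2.** *There is a distribution over uniform schemes, depending only on $C_1,\ldots,C_k$, whose expected revenue is at least $\mathrm{FRAC}/\rho$ for all valuations. In particular, $\mathrm{TREE}\ge\mathrm{FRAC}/\rho\ge\mathrm{OPT}/\rho$. Moreover,*

$$\rho\le\min\big\{2^k,\ \ kC_1,\ \ k\,2^{\sqrt{2\log m}}\big\}.$$

*Proof.* Let $j$ attain the minimum in the definition of $\rho$, and let $z$ attain FRAC. For $P\subseteq[j]$ and $j\le i\le k$, let $U_{P,i}$ be the uniform scheme that reveals $P\cup\{j+1,\ldots,i\}$. Let $\mathcal B_P$ be the set of natural bundles that reveal exactly $P$ among the first $j$ attributes. Each member of $\mathcal B_P$ lies inside one bundle of $U_{P,j}$ and is a union of bundles of $U_{P,k}$.

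Fix $P$ and a bundle $g\in U_{P,j}$. Exclude one bidder with the highest valuation for $g$. For any bundle $b$, let $f(b)$ be the highest valuation for $b$ among the remaining bidders. Then $f$ is subadditive, $2(b)\le f(b)$, and $f(g)=2(g)$. Put

$$F_i=\sum_{b\in U_{P,i},\ b\subseteq g}f(b).$$

The bundles that contain a given member of $U_{P,k}$ have total $z$-weight at most $1$. Therefore,

$$\sum_{b\in\mathcal B_P,\ b\subseteq g}z_b\,2(b)\le F_k.\tag{8}$$

Consider splitting a bundle $b$ on attribute $i$. For each of the $C_i$ parts, choose a remaining bidder who attains $f$ on that part. Let $J$ be the set of chosen bidders. The sum of $f$ over the parts is at most $\sum_{r\in J}v_r(b)$. The largest term of this sum is at most $f(b)$, and every other term is at most $2(b)$. Since $|J|\le C_i$, for $j<i\le k$ we get

$$F_i\le F_{i-1}+(C_i-1)\sum_{b\in U_{P,i-1},\ b\subseteq g}2(b).$$

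Add these inequalities, use $F_j=2(g)$ and (8), and sum over $g$ and $P$. The result is

$$\mathrm{FRAC}\le\sum_{P\subseteq[j]}\Big(\mathrm{rev}(U_{P,j})+\sum_{i>j}(C_i-1)\,\mathrm{rev}(U_{P,i-1})\Big).$$

The coefficients on the right sum to $\rho$ and do not depend on the valuations. Dividing them by $\rho$ gives the distribution.

Taking $j=k$ and $j=0$ in the definition of $\rho$ shows that $\rho\le2^k$ and $\rho\le kC_1$. For the last bound, set $C_{k+1}=1$ and let $\xi=\min_{0\le j\le k}(j+\log C_{j+1})$. Then $\rho\le k2^\xi$ and $\xi\le k$. Also,

$$\log m=\sum_{j=0}^{k-1}\log C_{j+1}\ge\sum_{j=0}^{k-1}\max\{\xi-j,0\}\ge\frac{\xi^2}{2}.\qquad∎$$

The guarantee holds for every profile of valuations. So it also holds in expectation when the valuations are private and drawn from an arbitrary prior.

Since $k\le\log m$, Theorems 1 and 2 give the thresholds $2^{\Theta(k)}$ and $2^{\Theta(\sqrt{\log m})}$, under the respective assumptions of Theorem 1. They also settle a range of smaller attribute domains.

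**Corollary 1.** *Fix $0<\gamma\le1/2$, and consider instances in which every attribute has at most $2^{(\log m)^\gamma}$ values. Unless NP has bounded-error randomized quasi-polynomial-time algorithms, the best polynomial-time ratio on these instances is $2^{\Theta((\log m)^\gamma)}$.*

*Proof.* The upper bound follows from $\rho\le kC_1$. For the lower bound, take the instances of Theorem 1(b). For a large enough constant $K$, they have at most $2^{Kt}$ values per attribute and satisfy $\log m\le(Kt)^2$. Add binary attributes until $\log m$ first reaches $(Kt)^{1/\gamma}$. Keep the old valuations on the slice where all new attributes are $0$, and use valuation $0$ elsewhere. Restricting a scheme to this slice preserves its revenue, so OPT is unchanged. The size remains quasi-polynomial in $N$, and the gap is $2^{\delta t-1}=2^{\Omega((\log m)^\gamma)}$. ∎

For tree-structured schemes themselves, a matching lower bound needs no complexity assumption.

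**Theorem 3.** *For every $t\ge1$, there is an instance with $3t$ attributes and $\log m=O(t^2)$ in which $\mathrm{OPT}=3^t$ and $\mathrm{TREE}\le2^t$. Hence the worst ratio $\mathrm{OPT}/\mathrm{TREE}$ over instances with at most $m$ instantiations is $2^{\Theta(\sqrt{\log m})}$.*

*Proof.* We start from the three disjoint bundles

$$(?,1,0),\qquad(0,?,1),\qquad(1,0,?),$$

which form the smallest case of the non-tree-structured example of [Guo and Deligkas, 2013]. Let $\mathcal F$ consist of all concatenations of $t$ of them. These $3^t$ bundles are pairwise disjoint and have distinct patterns. Lemma 4 gives an instance with $2+2\cdot3^t$ values per attribute and $\mathrm{OPT}=3^t$.

For a natural bundle $b$, let $S_i(b)$ be the set of those of the three bundles that are contained in the $i$-th triple of entries of $b$. Define

$$\Phi(b)=\prod_{i=1}^t\min\{|S_i(b)|,2\}.$$

Each bidder values just one instantiation, so $2(b)\le1$. If $\Phi(b)=0$, then $b$ contains no member of $\mathcal F$, and $2(b)=0$ by Lemma 4(ii). Thus $2(b)\le\Phi(b)$ for every $b$.

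Now split $b$ on an attribute in triple $i$. Only $S_i$ changes. The sets $S_i$ of the parts are disjoint subsets of $S_i(b)$. None of them contains the bundle, among the three, that hides this attribute. So their total size is at most $\min\{|S_i(b)|,2\}$, and splitting does not increase the sum of $\Phi$. This sum is initially $2^t$, so $\mathrm{TREE}\le2^t$. The matching upper bound on the ratio is Theorem 2. ∎

## 5 Upper Bound and Randomized Schemes

The value FRAC is an upper bound on OPT that can be computed in polynomial time. It is at least as tight as the linear programming bound of [Guo and Deligkas, 2013], which only imposes $z_b+z_{b'}\le1$ on intersecting pairs of bundles.

An auctioneer who may randomize separately for each instantiation can actually collect FRAC. When the instantiation is $\omega$, the auctioneer announces each bundle $b\ni\omega$ with probability $z_b$. This probability is the same for all $\omega\in b$. So the bidders' posterior is the prior conditioned on $b$, and the revenue is $\sum_bz_b\,2(b)$. In statistics, such a rule is called *coarsening at random* [Heitjan and Rubin, 1991].

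As with unrestricted pools, then, the hardness concerns deterministic schemes, and allowing randomization makes the problem tractable. We now determine how much revenue this kind of randomization can add.

**Theorem 4.** *For every $t\ge1$, there is an instance with $O(t)$ attributes and $\log m=O(t^2)$ in which $\mathrm{FRAC}/\mathrm{OPT}\ge\frac12(10/9)^t$. Hence the worst ratio $\mathrm{FRAC}/\mathrm{OPT}$ over instances with at most $m$ instantiations is $2^{\Theta(\sqrt{\log m})}$.*

*Proof.* Apply the construction of Section 3 to the $5$-cycle, with $B=20$ and balanced functions. Here $N=5$ and $a=2/5$. As in (6), $\log m=O(t^2)$. Proposition 1 and Lemma 4 give

$$\mathrm{OPT}\le2(9/20)^t|X|^t.$$

Fix an instantiation $\omega$. We count the words $w\in X^t$ with $\omega\in Q(w)$. Once $w_1,\ldots,w_{i-1}$ are chosen, the block used at level $i$ is determined. The bundles $R(x)$ of all possible next letters $x$ contain the entries of $\omega$ in this block. By Lemma 1, the vertices of these letters are pairwise adjacent. The $5$-cycle has no triangle, so there are at most two such letters. Hence $\omega$ lies in at most $2^t$ of the bundles $Q(w)$.

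Give each $Q(w)$ weight $2^{-t}$, and use unit bundles to bring the total weight at every instantiation up to $1$. By Lemma 4(i), $\mathrm{FRAC}\ge2^{-t}|X|^t$. This proves the lower bound. The upper bound follows from Theorem 2, since $\mathrm{FRAC}\le\rho\cdot\mathrm{TREE}\le\rho\cdot\mathrm{OPT}$. ∎

## 6 Future Research

Our constant $c$ is very small, and the correct constants in the two exponents remain open. In particular, we do not know whether ratio $(2-\zeta)^k$ can be achieved in polynomial time for some $\zeta>0$. It would also be interesting to prove Theorem 1(b) assuming only P ≠ NP. Our reduction has two obstacles to this. Each of its $t$ levels stores the name of a vertex, which makes the instance quasi-polynomial in size. It also needs balanced functions for growing $t$, which we obtain only by random choice.

## References

[Babai *et al.*, 1992] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

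[Berman and Schnitger, 1992] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96(1), 1992.

[Chalermsook *et al.*, 2013] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In *SODA*, 2013. arXiv:1212.4129.

[Chandra *et al.*, 1983] A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *STOC*, 1983.

[Dughmi *et al.*, 2014] S. Dughmi, N. Immorlica, and A. Roth. Constrained signaling in auction design. In *SODA*, 2014. arXiv:1302.4713.

[Emek *et al.*, 2012] Y. Emek, M. Feldman, I. Gamzu, R. Paes Leme, and M. Tennenholtz. Signaling schemes for revenue maximization. In *EC*, 2012. arXiv:1202.1590.

[Feige, 1998] U. Feige. A threshold of ln *n* for approximating set cover. *Journal of the ACM*, 45(4), 1998.

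[Ghosh *et al.*, 2007] A. Ghosh, H. Nazerzadeh, and M. Sundararajan. Computing optimal bundles for sponsored search. In *WINE*, 2007.

[Guo and Deligkas, 2013] M. Guo and A. Deligkas. Revenue maximization via hiding item attributes. In *IJCAI*, 2013. arXiv:1302.5332.

[Heitjan and Rubin, 1991] D. F. Heitjan and D. B. Rubin. Ignorability and coarse data. *Annals of Statistics*, 19(4), 1991.

[Miltersen and Sheffet, 2012] P. B. Miltersen and O. Sheffet. Send mixed signals: Earn more, work less. In *EC*, 2012.

[Shannon, 1956] C. E. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2(3), 1956.
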